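# A Golden-Ratio Threshold for Diagonally Dominant Gaussian RBF Networks with Equally Spaced Nodes in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*— Interpolation Gaussian radial basis function (RBF) networks can be trained by simple iteration when the values of each basis function at the other nodes add up to at most $q<1$. This paper studies how accurate such networks can be on equally spaced nodes in dimension $n\ge2$ when every node has its own Mahalanobis norm, chosen independently of the target values. Accuracy is measured by the worst relative mean absolute error over continuous targets, in the limit of fine grids. For fixed $q$, we give lower and upper bounds on the best error whose gap is exponentially small in $n$. As $n\to\infty$, both tend to $\max\{0,1-q/(1-q^2)\}$, which is zero exactly when $q\ge(\sqrt5-1)/2$. The obstruction depends on exact equal spacing: for every $q$ and $n\ge2$, any prescribed accuracy is attainable after almost every periodic displacement of the nodes with a long enough period. The constructions are existence results and use very large grids.**

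***Index Terms*— Contraction transformation, equally spaced nodes, lower bounds, Mahalanobis norm, radial basis functions, saturation error.**

## I. Introduction

Recovering a multivariate function from its values at given nodes is a basic task of numerical analysis, and Gaussian RBF networks are a standard tool for it. With one basis function per node, training means solving a dense linear system. Narrow Gaussians make this system easy, but they give poor accuracy between the nodes, that is, poor generality.

Huan, Hien, and Huynh [1] choose the widths so that the values of each Gaussian at the other nodes add up to at most $q<1$. The output weights are then the fixed point of a contraction. For equally spaced nodes, their QHDH algorithm [2] meets this condition with a diagonal Mahalanobis norm and an explicit width, and their experiments show improved generality. This raises the question of how much can be gained by the choice of norms while the condition is kept.

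For one shared Gaussian whose width is proportional to the grid step, the error is known to saturate at a positive level [3], [4]. Inconsistency for noisy data under every choice of a shared width is studied in [5] and [6]. Node-dependent widths can help numerically [7]. For node-dependent shapes, Bozzini *et al.* [8] give sufficient conditions for solvability, and Chiu *et al.* [9] prove almost sure solvability for random shapes. These works do not determine the accuracy that such shapes can reach.

We allow an arbitrary Mahalanobis norm at every node, independent of the target values. Let $E_n(q)$ be the best fine-grid relative error, defined in Section II-B so that predicting the mean value has error 1. We prove that

$$\lim_{n\to\infty}E_n(q)=\max\Big\{0,\;1-\frac{q}{1-q^2}\Big\}.\tag{1}$$

For the value $q=0.9$ used in [2], we obtain $E_n(0.9)\le2.41\cdot2^{-n/4}$ for all $n\ge2$, whereas the error of QHDH with its explicit width tends to 1.

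The numerator $q$ in (1) is the limiting volume of a single Gaussian, which follows from a theorem of Cohn and de Courcy-Ireland [10]. The contribution here is the factor $1/(1-q^2)$ and a construction that attains it. A small fraction of the nodes carry Gaussians of negligible volume and receive large negative weights, which raise the average weight of the other nodes. Automorphisms of a torus that fix every grid point then flatten the output without changing the periodic interpolation matrix.

Section II fixes the setting. Section III proves the lower bound and gives the construction. Section IV compares the result with shared norms and with displaced nodes, and Section V concludes.

## II. Interpolation RBF Networks and the QHDH Algorithm

Throughout, $n\ge2$ and $0<q<1$. We write $t_+=\max\{0,t\}$.

### A. Interpolation RBF Network

Lengths are measured in grid steps. The nodes are $x^k=k\in\{1,\dots,M\}^n$, their number is $N=M^n$, and the domain is $D_M=[0,M]^n$. A target $f\in C([0,1]^n)$ gives the function $f_M(x)=f(x/M)$ and the data $y_k=f_M(x^k)$. For a positive definite matrix $A$, put

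$$\rho_A(x)=e^{-\pi x^TAx},\qquad m(A)=\int_{\mathbb R^n}\rho_A=(\det A)^{-1/2},\qquad\Theta(A)=\sum_{v\in\mathbb Z^n}\rho_A(v).$$

We call $m(A)$ the *volume* of the Gaussian.

A *design* assigns to each node a matrix $A_k$, and so a basis function $\varphi_k(x)=\rho_{A_k}(x-x^k)$. Widths and unequal steps are absorbed into $A_k$. The design is *admissible* if

$$\sum_{j\ne k}\varphi_k(x^j)\le q\qquad\text{for every }k.\tag{2}$$

This is condition (18) of [2]. QHDH with its explicit width is the design

$$A_k=\frac{I}{\pi\sigma^2},\qquad\sigma^{-2}=\ln\frac{6}{(1+q)^{1/n}-1}.\tag{3}$$

Let $H_{jk}=\varphi_k(x^j)$ for $j\ne k$, and $H_{kk}=0$. As in [2], the bias $w_0$ is the mean of the data. The interpolating network is

$$\mathcal I_Mf=w_0+\sum_kw_k\varphi_k,\qquad(I+H)w=y-w_0\mathbf 1.$$

Condition (2) bounds the column sums of $H$. (The matrix printed in [2] is $-H^T$.) Hence the iteration $w\leftarrow y-w_0\mathbf 1-Hw$ contracts by the factor $q$ in the $\ell^1$ norm, and

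$$\|(I+H)^{-1}\|_1\le1/(1-q).\tag{4}$$

### B. Measure of Generality

A *scheme* $\mathcal S$ consists of one admissible design for each $M$, independent of $f$. Like the experiments of [2], we use the mean absolute error. With $\bar f=\int f$, define

$$\operatorname{err}(\mathcal S)=\sup_f\ \limsup_{M\to\infty}\frac{N^{-1}\int_{D_M}|f_M-\mathcal I_Mf|}{\int_{[0,1]^n}|f-\bar f|},\qquad E_n(q)=\inf_{\mathcal S}\operatorname{err}(\mathcal S).$$

The supremum is over nonconstant continuous $f$.

### C. Largest Volume of a Basis Function

Define

$$m_n(q)=\sup\{m(A):\Theta(A)\le1+q\}.$$

Besides Poisson summation and Minkowski's convex body theorem, we use three published results.

1) *Siegel [11]:* For every $m>0$, some $A$ has $m(A)=m$ and $\Theta(A)\le1+m$.

2) *Cohn and de Courcy-Ireland [10, Theorem 1.2]:* For fixed $m>0$, the infimum of $\Theta(A)$ subject to $m(A)=m$ tends to $1+m$ as $n\to\infty$. This is their energy bound with $\alpha=\pi$, applied to the lattice $A^{1/2}\mathbb Z^n$ of density $m$.

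3) *Anderson [12]:* If $h\ge0$ is even and integrable with convex superlevel sets, and $R$ is a symmetric convex set, then $\int_{R+z}h\le\int_Rh$ for all $z$.

*Lemma 1:* We have $q\le m_n(q)\le1+q$, and $m_n(q)\to q$ as $n\to\infty$. For every $0<m<m_n(q)$, some $A$ has $m(A)=m$ and $\Theta(A)=1+q$.

*Proof:* The lower bound is result 1). The upper bound follows from Poisson summation, since $\Theta(A)=m(A)\Theta(A^{-1})\ge m(A)$. If $m(A)\ge q'>q$, scale $A$ up until $m(A)=q'$. This does not increase $\Theta(A)$, so result 2) excludes $\Theta(A)\le1+q$ for large $n$.

For each positive definite $B$ there is a unique $t(B)>0$ with $\Theta(t(B)B)=1+q$, and $t(B)$ is continuous in $B$. The values $m(t(B)B)$ therefore form an interval, whose supremum is $m_n(q)$. For $B=\operatorname{diag}(1,\lambda,\dots,\lambda)$ with $\lambda\to\infty$, the factor $t(B)$ stays bounded away from zero. So the infimum is 0. ■

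## III. Best Generality with Equally Spaced Nodes and New Construction

### A. Lower Bound

Since $H\ge0$ and $(I+H)^{-1}=(I-H^2)^{-1}-H(I-H^2)^{-1}$, we have

$$\big\|\big((I+H)^{-1}y\big)_+\big\|_1\le\frac{\|y\|_1}{1-q^2}\qquad\text{for }y\ge0.\tag{5}$$

We want to combine (5) with a bound on volumes. However, (2) involves only a finite grid, and a Gaussian may be longer than the domain. Two lemmas deal with this.

Put $d_p(k)=\min\{k_p,M+1-k_p\}$. Given $\delta\in(0,1)$, call a node $k$ *inner* if $d_p(k)\ge\delta M$ for all $p$, and *outer* otherwise.

*Lemma 2:* Given $\delta$ and $m'>m_n(q)$, there is $\eta>0$, independent of $M$ and of the admissible design, such that $\int_Q\varphi_k\le m'$ for every inner node $k$ and every axis-parallel cube $Q$ of side at most $\eta M$.

*Proof:* Choose $t>1$ with $t^{n/2}m_n(q)<m'$. Put $B=tA_k+(rM)^{-2}I$, where $r>0$ is chosen below. For an integer vector $v$ with $0<\|v\|_\infty<\delta M$, both $k+v$ and $k-v$ are nodes, so $\rho_{A_k}(v)<1/2$. By (2), these vectors contribute at most $2^{1-t}q$ to $\Theta(B)$.

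For the remaining vectors we use the tail estimate of Banaszczyk [13]. Poisson summation gives $\sum_v\rho_B(v-z)\le\Theta(B)$ for all $z$. Completing the square and using $(B^{-1})_{pp}\le r^2M^2$, we get

$$\sum_v\rho_B(v)e^{2\pi\lambda v_p}\le e^{\pi\lambda^2r^2M^2}\Theta(B).$$

The choices $\lambda=\pm\delta/(r^2M)$ bound the contribution of the vectors with $\pm v_p\ge\delta M$ by $e^{-\pi\delta^2/r^2}\Theta(B)$. Therefore

$$\Theta(B)\le1+2^{1-t}q+2ne^{-\pi\delta^2/r^2}\Theta(B).$$

For small $r$, depending only on $n,q,t,\delta$, this gives $\Theta(B)\le1+q$, and so $m(B)\le m_n(q)$.

By Anderson's inequality, we may center $Q$ at $k$. For $\|x\|_\infty\le\eta M$ we have $\rho_{A_k}(x)\le e^{\pi n\eta^2/r^2}\rho_{B/t}(x)$. Thus $\int_Q\varphi_k\le e^{\pi n\eta^2/r^2}t^{n/2}m_n(q)$, which is at most $m'$ for small $\eta$. ■

*Lemma 3:* Let $\theta=1/(2n)$. For every admissible design and all $a_k\ge0$ with $\sum_ka_k\le N$,

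$$\int_{D_M}\Big(\sum_{k\text{ outer}}a_k\varphi_k\Big)^\theta\le C\delta^\theta N,$$

where $C$ depends only on $n$ and $q$.

*Proof:* Fix $k$, and order the coordinates so that $d_1$ is the smallest $d_p$. Put

$$R=\big(-\tfrac M2,\tfrac M2\big)\times\prod_{p\ge2}(-d_p,d_p),\qquad\nu_k=\prod_{p\ge2}\frac M{d_p}\le\prod_{p=1}^n\Big(\frac M{d_p}\Big)^{1-1/n}.$$

For each nonzero integer vector $v\in R$, at least one of $k\pm v$ is a node. By (2), $v$ lies outside the ellipsoid $\mathcal E=\{\rho_{A_k}>q\}$. Minkowski's theorem gives $\operatorname{vol}(\mathcal E\cap R)\le2^n$.

Up to a null set, $X=[-M,M]^n$ is covered by at most $2^n\nu_k$ translates of $R$. Anderson's inequality gives $\operatorname{vol}(\mathcal E\cap X)\le4^n\nu_k$. For $i\ge1$, we have $\{\rho_{A_k}>q^{i^2}\}\cap X\subset i(\mathcal E\cap X)$. Consequently,

$$\int_{D_M}\varphi_k^\theta\le\sum_{i\ge1}q^{\theta(i-1)^2}(4i)^n\nu_k=C_1\nu_k.$$

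By subadditivity of $t^\theta$ and Hölder's inequality, the integral in the lemma is at most

$$C_1N^\theta\Big(\sum_{k\text{ outer}}\ \prod_{p=1}^n\big(M/d_p(k)\big)^\beta\Big)^{1-\theta},\qquad\beta=\frac{2n-2}{2n-1}<1.$$

Since $\sum_{1\le d\le tM}(M/d)^\beta\le Mt^{1-\beta}/(1-\beta)$, the sum over outer nodes is at most $C_2\delta^{1-\beta}N$. Finally, $(1-\beta)(1-\theta)=\theta$. ■

*Theorem 1:* For all $n\ge2$ and $0<q<1$,

$$E_n(q)\ge1-\frac{m_n(q)}{1-q^2}.$$

*Proof:* Fix a scheme, $m'>m_n(q)$ and $\varepsilon\in(0,1)$. Choose $\delta$ so that

$$C\Big(\frac{2\delta}{(1-q)\varepsilon}\Big)^\theta\le\varepsilon,$$

and take $\eta$ from Lemma 2. Every inner node then satisfies $\int_{D_M}\varphi_k\le C_3:=\lceil1/\eta\rceil^nm'$.

Divide $[0,1]^n$ into $J$ congruent cubes of side at most $\eta$, with $J$ so large that

$$J^{-1/2}\big(1+C_3/(1-q)\big)<\varepsilon.$$

Take continuous functions $0\le b_i\le1$, each supported in the interior of the $i$th cube, with $\sum_i\int b_i^2\ge1-\varepsilon$. Let $f=\sum_i\xi_ib_i$, where the $\xi_i$ are independent uniform signs.

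Let $y^i$ be the data vector of $b_i$. Put $w^i=(I+H)^{-1}y^i$ and $w^*=(I+H)^{-1}\mathbf 1$. The weights of $\mathcal I_Mf$ are $w=\sum_i\xi_iw^i-w_0w^*$, so

$$|w_k|\le a_k:=\sum_i|w_k^i|+|w_k^*|.$$

As $\sum_i\|y^i\|_1\le N$, (4) gives $\sum_ka_k\le2N/(1-q)$. The set

$$\Omega=\Big\{x\in D_M:\sum_{k\text{ outer}}a_k\varphi_k(x)\le\varepsilon\Big\}$$

does not depend on the signs. By Lemma 3 and Markov's inequality, $\operatorname{vol}(D_M\setminus\Omega)\le\varepsilon N$.

Now write

$$\mathcal I_Mf=\sum_i\xi_i\sum_{k\text{ inner}}w_k^i\varphi_k+w_0\Big(1-\sum_{k\text{ inner}}w_k^*\varphi_k\Big)+\sum_{k\text{ outer}}w_k\varphi_k.$$

Multiply by $f_M$, integrate over $\Omega$, and take expectations. By Lemma 2 and (5), the first term gives

$$\sum_i\sum_{k\text{ inner}}w_k^i\int_\Omega b_i(x/M)\varphi_k(x)\,dx\le m'\sum_i\|(w^i)_+\|_1\le\frac{m'N}{1-q^2}.$$

The second gives at most $\mathbb E|w_0|\,(1+C_3/(1-q))N$. This is below $\varepsilon N$ for large $M$, because $\mathbb Ew_0^2\to\sum_i(\int b_i)^2\le1/J$. The third gives at most $\varepsilon N$.

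Since $|f|\le1$ and $\int_\Omega f_M^2\ge(1-2\varepsilon)N$, for large $M$ we obtain

$$\mathbb E\,\frac1N\int_{D_M}|f_M-\mathcal I_Mf|\ge\mathbb E\,\frac1N\int_\Omega f_M(f_M-\mathcal I_Mf)\ge1-4\varepsilon-\frac{m'}{1-q^2}.$$

One of the finitely many sign patterns satisfies this bound for infinitely many $M$. For it, $0<\int|f-\bar f|\le(\int f^2)^{1/2}\le1$. Let $\varepsilon\to0$ and $m'\to m_n(q)$. ■

### B. Periodic Designs

For use in Section IV, this subsection also allows displaced nodes $x^k=k-\zeta_k$ with $\zeta_k\in[0,1)^n$.

A design indexed by $k\in\mathbb Z^n$ has *period* $P$ if $A_k$ and $\zeta_k$ depend only on the class of $k$ in $\Gamma=\mathbb Z^n/P\mathbb Z^n$. Let $\langle\cdot\rangle$ denote the mean over the torus $\mathbb T=\mathbb R^n/P\mathbb Z^n$, and put $g_A(x)=\sum_{v\in\mathbb Z^n}\rho_A(x+Pv)$. Direct integration gives

$$\langle g_A\rangle=m(A)/P^n,\qquad\langle g_A^2\rangle=2^{-n/2}\,\Theta(P^2A/2)\,\langle g_A\rangle.\tag{6}$$

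Define a matrix $\tilde H$, indexed by $\Gamma$, by $(I+\tilde H)_{jk}=g_{A_k}(x^j-x^k)$. Its column sums are the sums in (2) taken over the infinite grid. If they are at most $q$, the restrictions of the design to finite grids form a scheme. In that case, put

$$u=(I+\tilde H)^{-1}\mathbf 1,\qquad s(x)=\sum_{k\in\Gamma}u_kg_{A_k}(x-x^k).$$

The function $s$ is the periodic interpolant of the constant 1.

*Lemma 4:* This scheme has error $\langle|1-s|\rangle$.

*Proof:* Put $h=f-\bar f$ and $w'_k=u_kh(x^k/M)$. Only finitely many matrices occur, and $h$ is uniformly continuous. Hence the function

$$\sum_{k\in\{1,\dots,M\}^n}w'_k\varphi_k(x)-h(x/M)s(x)$$

is bounded on $D_M$ uniformly in $M$, and it tends to zero uniformly at distance at least $\sqrt M$ from the boundary.

Since $s(x^j)=1$ and $w_0\to\bar f$, the residual $(I+H)w'-(y-w_0\mathbf 1)$ has $\ell^1$ norm $o(N)$. By (4), $\|w-w'\|_1=o(N)$. Therefore

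$$\frac1N\int_{D_M}|f_M-\mathcal I_Mf|=\frac1N\int_{D_M}|h(x/M)|\,|1-s(x)|\,dx+o(1).$$

By periodicity of $s$, the right side tends to $\langle|1-s|\rangle\int|h|$. ■

To *twist* $A$ by $U\in SL_n(\mathbb Z)$ means to replace it by $U^TAU$. This turns $g_A(x)$ into $g_A(Ux)$. It preserves $m(A)$, $\Theta(A)$ and both means in (6).

Fix $V\in SL_n(\mathbb Z)$ with no root of unity as an eigenvalue. For example, take a block diagonal matrix built from the companion matrices of $t^2-3t+1$ and $t^3-t-1$. Under $V$, $V^T$ and their inverses, the orbit of a nonzero integer vector never repeats, so it tends to infinity. The next lemma uses the classical mixing property of such maps [14].

*Lemma 5:* Let a periodic design, real numbers $u'_k$, infinite sets $\Lambda_k\subset\mathbb N$ ($k\in\Gamma$) and $\varepsilon>0$ be given. There are $\ell_k\in\Lambda_k$ such that $s'(x)=\sum_ku'_kg_{A_k}(V^{\ell_k}(x-x^k))$ satisfies

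$$\langle|1-s'|\rangle\le\Big|1-\sum_ku'_k\langle g_{A_k}\rangle\Big|+\Big(\sum_k(u'_k)^2\langle g_{A_k}^2\rangle\Big)^{1/2}+\varepsilon.$$

*Proof:* Let $h_{k,\ell}(x)=g_{A_k}(V^\ell(x-x^k))-\langle g_{A_k}\rangle$. It has mean zero and mean square at most $\langle g_{A_k}^2\rangle$. Its Fourier coefficient with index $\omega\ne0$ has the same modulus as that of $g_{A_k}$ with index $(V^T)^{-\ell}\omega$. Hence $h_{k,\ell}\to0$ weakly in $L^2(\mathbb T)$ as $\ell\to\infty$.

Choosing the $\ell_k$ one at a time, we can make all mutual inner products of the $h_{k,\ell_k}$ as small as we like. The variance of $s'$ is then at most $\sum_k(u'_k)^2\langle g_{A_k}^2\rangle+\varepsilon^2$. The triangle and Cauchy–Schwarz inequalities finish the proof. ■

### C. New Construction

Twisting also decides which nodes a Gaussian reaches. The next lemma directs each Gaussian to a prescribed class of nodes and balances the load on that class. Its proof matches in many small rounds, an idea due to Rödl [15].

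*Lemma 6:* Let $\tau$ map the set of colors $\{0,\dots,L-1\}$ to itself. Let $F\subset\mathbb Z^n\setminus\{0\}$ be finite and nonempty, and let $\varepsilon\in(0,1)$. For all large $P$, there are a coloring of $\Gamma$, a set of *routed* nodes, and a matrix $U_k\in SL_n(\mathbb Z)$ for each routed node, such that:

1) each color has at least $(1-\varepsilon)P^n/L$ routed nodes;

2) for each color $c$ and each $v\in F$, the map $k\mapsto k+U_kv$ is an injection from the routed nodes of color $c$ into the nodes of color $\tau(c)$.

*Proof:* Color the nodes independently and uniformly. Put $F_0=F\cup\{0\}$. At each node $k$, create a *port* $(k,c,v)$ for every color $c$ and every $v\in F_0$. Initially, $(k,c,0)$ is free exactly when $k$ has color $c$. For $v\in F$, the port $(k,c,v)$ is free exactly when $k$ has color $\tau(c)$.

Round $i$ uses one matrix $W_i$. It partitions the ports into the groups

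$$\{(k+W_iv,c,v):v\in F_0\},$$

indexed by $(k,c)$. Whenever all ports of a group are free, route $k$ with $U_k=W_i$ and occupy these ports. No port is used twice, so each node is routed at most once and property 2) holds.

Suppose that before round $i$ every port is free with the same probability $\alpha_i$, and that its state depends only on the colors within distance $R_i$ of its node. This holds initially with $\alpha_1=1/L$ and $R_1=0$. Let $W_i$ be a power of $V$ for which the points of $W_iF_0$ are more than $2R_i$ apart. For large $P$, they are also this far apart modulo $P$, so the ports of a group are independent. The supposition then holds for the next round, with

$$\alpha_{i+1}=\alpha_i-\alpha_i^{|F|+1},\qquad R_{i+1}=R_i+\operatorname{diam}(W_iF_0).$$

These sequences do not depend on $P$, and $\alpha_i\to0$. Stop when $\alpha_i\le\varepsilon/(4L^2)$.

The expected number of unrouted nodes is $L\alpha_iP^n$. With probability at least $1/2$, there are at most $\varepsilon P^n/(2L)$ of them. With probability tending to 1 as $P\to\infty$, each color has at least $(1-\varepsilon/2)P^n/L$ nodes. Together, these two events give property 1). ■

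The construction, on undisplaced nodes, is specified in Fig. 1.

> **Procedure** Routed Design ($L\ge2$; $\ 0<m,m_0<m_n(q)$; $\ 0<\varepsilon<1$)
>
> 1. By Lemma 1, choose $B_0$ of volume $m_0$ and $B_1=\dots=B_{L-1}$ of volume $m$, all with $\Theta(B_c)=1+q$.
> 2. Choose a finite nonempty $F\subset\mathbb Z^n\setminus\{0\}$ with $\sum_{v\notin F\cup\{0\}}\rho_{B_c}(v)\le\varepsilon$ for all $c$.
> 3. Apply Lemma 6 with $\tau(0)=1$ and $\tau(c)=0$ for $c\ge1$. Take $P$ so large that also $\Theta(P^2B_c/2)\le1+\varepsilon$ for all $c$. Put $U_k=I$ at unrouted nodes.
> 4. Give each node $k$ of color $c$ the matrix $B_c$ twisted by $U_k^{-1}$.
> 5. Twist each matrix again by a power $V^{\ell_k}\equiv I\pmod P$, chosen by Lemma 5 for the weights (8).

Fig. 1. Construction of the node-dependent norms.

*Theorem 2:* Let $n\ge2$ and $0<q<1$. For every integer $L\ge2$, with $Z=(L-1-q)/(1-q^2)$,

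$$E_n(q)\le\Big(1-\frac{m_n(q)Z}{L}\Big)_++2^{-n/4}\sqrt Z.\tag{7}$$

*Proof:* Twisting preserves $\Theta$, so every column of $\tilde H$ has sum $q$, and the design in Fig. 1 gives a scheme. Infinitely many $\ell$ satisfy $V^\ell\equiv I\pmod P$. These powers fix every grid point of $\mathbb T$, so step 5 changes neither $\tilde H$ nor $u$. We may therefore compute $u$ after step 4.

Let $\mathbf 1_c$ be the indicator vector of color $c$, and let $\mathbf e_j$ be the unit vector at $j\in\Gamma$. Then

$$\tilde H\mathbf 1_c=\sum_{v\ne0}\rho_{B_c}(v)\,\chi_{c,v},\qquad\chi_{c,v}=\sum_{k\text{ of color }c}\mathbf e_{k+U_kv}.$$

By property 1), each color has at most $(1-\varepsilon)P^n/L+\varepsilon P^n$ nodes. With property 2), this gives $\|\chi_{c,v}-\mathbf 1_{\tau(c)}\|_1\le2\varepsilon P^n$ for $v\in F$. For other $v$, this norm is at most $2P^n$. By step 2,

$$\|\tilde H\mathbf 1_c-q\mathbf 1_{\tau(c)}\|_1\le4\varepsilon P^n.$$

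Up to this error, the interpolation conditions reduce to

$$z_0+q(z_1+\dots+z_{L-1})=1,\qquad z_1+qz_0=1,\qquad z_c=1\quad(c\ge2).$$

Their solution gives the trial weights

$$u'=\sum_cz_c\mathbf 1_c,\qquad z_0=\frac{1-q(L-1)}{1-q^2},\qquad z_1=\frac{1-q+q^2(L-2)}{1-q^2}.\tag{8}$$

The numbers $z_1,\dots,z_{L-1}$ are positive and add up to $Z$.

Bound (4) also holds for $\tilde H$, so $\|u-u'\|_1=O(\varepsilon)P^n$, with a constant depending only on $q$ and $L$. All volumes are below 2. Hence replacing $u$ by $u'$ changes $s$ by $O(\varepsilon)$ in mean absolute value, whatever exponents are used in step 5.

Apply Lemmas 4 and 5 together with (6). Each color has density $1/L+O(\varepsilon)$. Letting $\varepsilon\to0$ and then $m_0\to0$, we obtain

$$E_n(q)\le\Big|1-\frac{mZ}L\Big|+2^{-n/4}\Big(\frac mL\sum_{c\ge1}z_c^2\Big)^{1/2}.$$

Now use $\sum_{c\ge1}z_c^2\le Z^2$, and let $m$ increase to $\min\{m_n(q),L/Z\}$. ■

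The two bounds combine into the main result.

*Theorem 3:* For all $n\ge2$ and $0<q<1$,

$$0\le E_n(q)-\Big(1-\frac{m_n(q)}{1-q^2}\Big)_+\le\frac{5\cdot2^{-n/6}}{1-q^2}.$$

Consequently (1) holds, and $E_n(q)\to0$ if and only if $q\ge(\sqrt5-1)/2$. For fixed $q>(\sqrt5-1)/2$, we have $E_n(q)=O(2^{-n/4})$.

*Proof:* The left inequality is Theorem 1. In (7), take $L=\lceil2^{n/6}\rceil$. Since $m_n(q)\le1+q<2$,

$$\frac{m_n(q)Z}L\ge\frac{m_n(q)-4\cdot2^{-n/6}}{1-q^2},\qquad Z\le\frac{2^{n/6}}{1-q^2}.$$

These give the right inequality, and Lemma 1 then gives (1). The limit vanishes exactly when $q^2+q\ge1$.

If $q^2+q>1$, fix $L$, depending only on $q$, with $qZ/L\ge1$. As $m_n(q)\ge q$, the first term of (7) is then zero for every $n$. ■

### D. Discussion on the Construction

For large $L$, the nodes of color 0 have large negative weights. Their Gaussians have almost no volume, so they hardly affect the output directly. They do affect the interpolation conditions at color 1. This raises the total positive weight to nearly $N/(1-q^2)$, the maximum allowed by (5).

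Once the design is given, training uses the same iteration as QHDH, with contraction factor $q$ and $O(N^2)$ operations per step. However, the period supplied by Lemma 6 is enormous and the Gaussians are extremely elongated. The construction identifies the limit of the method and is not proposed for practical grids.

## IV. Comparison of Generality

### A. Comparison with a Shared Norm

One matrix $A$ shared by all nodes and all grid sizes is a design of period 1, with $s=g_A/\Theta(A)$. By Lemma 4, its error is at least $1-m(A)/\Theta(A)$.

For the QHDH design (3), we have $\sigma^{-2}\ge\ln(6n)$. Its error is therefore at least

$$1-\big(\pi/\ln(6n)\big)^{n/2},$$

which tends to 1.

A better shared matrix cannot close the gap, as follows directly from [10]. If $\Theta(A)=1+q'$, then $m(A)\le m_n(q')$. Applying Lemma 1 at the points of a fine partition of $(0,q]$ shows that $m(A)/\Theta(A)<1/2$ for all large $n$. So the error exceeds $1/2$.

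In contrast, $q=0.9$ and $L=3$ give $Z=110/19$ and $qZ/L>1$. By (7), node-dependent norms achieve

$$E_n(0.9)\le2.41\cdot2^{-n/4}\qquad(n\ge2).$$

### B. Comparison with Displaced Nodes

Theorem 1 is also informative in fixed dimension. Minkowski's theorem applied to $\{\rho_A>q\}$ gives $m_n(q)\le C_n(\ln(1/q))^{-n/2}$, so the lower bound tends to 1 as $q\to0$. This obstruction disappears under generic displacements of the nodes, however small.

*Theorem 4:* Let $n\ge2$, $0<q<1$ and $\varepsilon>0$. For every sufficiently large $P$ and almost every displacement $(\zeta_k)$ of period $P$, the nodes $x^k=k-\zeta_k$ carry a scheme that satisfies (2) and has error at most $\varepsilon$.

*Proof:* Put $K=P^n$. The map $V\times\dots\times V$ on $\mathbb T^{K-1}$ is ergodic, because it has no root of unity as an eigenvalue [14]. For uniformly distributed displacements, each tuple $(x^j-x^k)_{j\in\Gamma\setminus\{k\}}$ has an absolutely continuous distribution. So almost surely, the orbit of each of these $K$ tuples enters every nonempty open set infinitely often. Fix such a displacement.

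The range of any $g_A$ is the interval $[\min g_A,g_A(0)]$. Suppose node $k$ carries $A$ twisted by $V^\ell$. Then the diagonal entry of column $k$ of $\tilde H$ is $g_A(0)-1$. For infinitely many $\ell$, the other entries of this column lie within any given tolerance of any prescribed values in that interval.

Call $K_1=\lfloor qK/4\rfloor$ of the nodes of $\Gamma$ *wide*, and the other $K_0=K-K_1$ *thin*. Wide nodes use twists of $B=2P^{-2}(\ln K)I$, for which

$$\mu:=\langle g_B\rangle=(2\ln K)^{-n/2}.$$

As $P\to\infty$, we have $g_B(0)\to1$. For large $P$, (6) gives $\langle g_B^2\rangle\le\mu$, and evaluation at $(P/2,\dots,P/2)$ gives

$$\min g_B\le(3K^{-\pi/2})^n\le K^{-2}.$$

Define

$$z_1=\frac1{K_1\mu},\qquad z_0=1-\frac{K_1z_1}{K^2},\qquad b=\frac{1-\big(g_B(0)+(K_1-1)K^{-2}\big)z_1}{K_0z_0}.$$

As $P\to\infty$, we have $z_1\to0$, $z_0\to1$ and $K_0b\to1$.

Let $H^*$ be the following matrix. A wide column has diagonal entry $g_B(0)-1$ and all other entries $K^{-2}$. A thin column has the entry $b$ in wide rows and 0 elsewhere. The vector $u'$ equal to $z_1$ on wide nodes and $z_0$ on thin nodes solves $(I+H^*)u'=\mathbf 1$. The wide column sums tend to 0, and the thin ones tend to $q/(4-q)$. Take $P$ so large that all column sums are below $q/2$, that $0<b<1$, and that $\sqrt{z_1}<\varepsilon$. These requirements do not depend on the displacement.

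Thin nodes use twists of $\lambda I$. As $\lambda\to\infty$, we have $g_{\lambda I}(0)\to1$, while the minimum, mean and mean square of $g_{\lambda I}$ tend to 0. Hence, for any tolerance and all large $\lambda$, each node $k$ has an infinite set $\Lambda_k$ of exponents for which column $k$ of $\tilde H$ is within that tolerance of column $k$ of $H^*$.

For small tolerance, the design is admissible and $u$ is arbitrarily close to $u'$. By Lemmas 4 and 5, the infimum of the errors of these schemes is at most

$$|1-K_1z_1\mu|+(K_1z_1^2\mu)^{1/2}=\sqrt{z_1}<\varepsilon.\qquad■$$

## V. Conclusion

For equally spaced nodes and norms chosen independently of the target, we have determined the best fine-grid error under the contraction condition of [2], up to a term exponentially small in the dimension. Below $q=(\sqrt5-1)/2$, no choice of Mahalanobis norms removes a fixed fraction of the error in high dimension. At and above this value, node-dependent norms make the error exponentially small. After generic displacements of long period, any prescribed accuracy is attainable for every $q$ and every $n\ge2$.

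Two questions remain open. Theorem 1 gives no information when $m_n(q)\ge1-q^2$, and we have not shown that $E_n(q)$ is positive in that case. We also do not know whether the upper bound can be approached with periods of practical size.
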